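\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[One or two controls for the KdV--KdV system]{One or Two Controls for a Boussinesq System of KdV--KdV Type: Small Trajectories at the Critical Lengths}
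\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{KdV--KdV system, critical lengths, small-time local controllability, power series expansion, quadratic obstruction}

\begin{abstract}
The linear Boussinesq system of KdV--KdV type on $(0,L)$ has the same critical lengths with one Neumann control as with two. This paper asks whether the second control is also superfluous for the nonlinear system. We answer this for small-time local controllability along trajectories that remain small in $H^4$. If $L=2\pi\sqrt{(k^2+kl+l^2)/3}$ for positive integers $k\not\equiv l \pmod 3$, two controls suffice and one does not. If $L$ has such a representation with $k\equiv l\pmod 3$ and $k\ne l$, two controls do not suffice. At every other length, including the critical length $2\pi$, one control on the elevation is enough. We also show that this one control gives local controllability at every length after an explicit time. The positive results hold in $L^2$ as well.
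\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Among the models derived by Bona, Chen and Saut \cite{BCS} for the two-way propagation of long water waves is the \textit{Boussinesq system of KdV--KdV type}
\begin{equation}\label{sys}
\begin{cases}
\eta_t+w_x+w_{xxx}+(\eta w)_x=0, & \text{in } (0,L)\times(0,T),\\
w_t+\eta_x+\eta_{xxx}+ww_x=0, & \text{in } (0,L)\times(0,T),
\end{cases}
\end{equation}
for the surface elevation $\eta$ and the horizontal velocity $w$. We impose
\begin{equation}\label{bc}
\begin{cases}
\eta(0,t)=\eta(L,t)=0,\quad \eta_x(0,t)=f(t),\\
w(0,t)=w(L,t)=0,\quad w_x(L,t)=g(t).
\end{cases}
\end{equation}
We speak of \textit{two controls} when $f$ and $g$ are both free, and of \textit{one control} when $g=0$.

Capistrano--Filho, Cerpa and Gallego \cite{CCG} obtained with one control the rapid stabilization of the linearized system, for which two controls had been used in \cite{CG}. Both works assume that $L$ is not in the critical set
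\[
\NN:=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}\ ;\ k,l\in\N^*\Big\}.
\]
For $L\in\NN$ the linearized system has unreachable modes, and they are the same with one control or two. The linear theory therefore suggests that $g$ can always be discarded, and we are led to the following problem.

\medskip
\noindent\textit{{\bf Problem of the second control:} Are there lengths for which the nonlinear system \eqref{sys}--\eqref{bc} is small-time locally controllable with two controls but not with one? If so, which?}

\subsection{Previous results}
The stabilization results just mentioned read as follows.

\medskip
\noindent\textit{{\bf Theorem A} (Capistrano--Filho and Gallego \cite{CG}; Capistrano--Filho, Cerpa and Gallego \cite{CCG}) Let $L\notin\NN$. The linearization of \eqref{sys}--\eqref{bc} can be stabilized at any exponential rate by a linear feedback, in $[L^2(0,L)]^2$ with two controls, and in a space of $H^1$ type with one control.}

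\medskip
For controllability, the closest earlier work is \cite{CPR}.

\medskip
\noindent\textit{{\bf Theorem B} (Capistrano--Filho, Pazoto and Rosier \cite{CPR}) Let $T>0$. Whether one uses $f$, $g$ or both, the linearized system is exactly controllable in $[H^{-1}(0,L)]^2$ by $L^2$ controls if and only if $L\notin\NN$. For $L\notin\NN$, the nonlinear system is locally exactly controllable in $[L^2(0,L)]^2$ by $g$ alone.}

\medskip
We know of no published controllability result for the nonlinear system \eqref{sys}--\eqref{bc} with $L\in\NN$. Much more is known about the single KdV equation
\begin{equation}\label{kdv}
y_t+y_x+y_{xxx}+yy_x=0,\qquad y(0,t)=y(L,t)=0,\quad y_x(L,t)=u(t),
\end{equation}
for which Rosier \cite{Ro} discovered the set $\NN$. Coron and Cr\'epeau \cite{CC} introduced the power series method to treat these lengths. Cerpa \cite{Ce} and Cerpa and Cr\'epeau \cite{CeCr} used it to get controllability in large time. Obstructions in small time, for controls that are small in Sobolev spaces of positive order, were found by Coron, Koenig and Nguyen \cite{CKN} when $k\not\equiv l \pmod 3$, and by Niu and Xiang \cite{NX} when $k\equiv l\pmod 3$ and $k\neq l$. A recent preprint based on the Lax pair goes further. For $L\in2\pi\N^*$ it contradicts statements of \cite{CC,CeCr}, none of which is used below.

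\medskip
\noindent\textit{{\bf Theorem C} (Zhuo and Liu \cite{ZL}) For no $L\in\NN$ is \eqref{kdv} small-time locally controllable with small $L^2$ controls. If $L\in2\pi\N^*$, it is not locally controllable in any time.}

\subsection{Main result and outline of the work}
Write $Y=(\eta,w)$ and $P=\partial_x+\partial_x^3$. The operator
\[
AY=-(Pw,P\eta),\qquad D(A)=\{Y\in[H^3\cap H^1_0(0,L)]^2:\ \eta'(0)=w'(L)=0\},
\]
is skew-adjoint in $[L^2(0,L)]^2$ by \cite[Proposition 2.1]{CPR}. Throughout, $s\in\{0,1,3,4\}$, and the state spaces
\[
H_0=[L^2(0,L)]^2,\quad H_1=[H^1_0(0,L)]^2,\quad H_3=D(A),\quad H_4=\{Y\in D(A):AY\in H_1\}
\]
carry the norm of $H^s$.

A \textit{trajectory} is a real function $Y\in C([0,T];H_0)\cap L^2(0,T;H_1)$ that solves \eqref{sys} in the sense of distributions. The equations give $\int_0^tY\in C([0,T];H^3)$. Hence the traces of $Y_x$ at $x=0$ and $x=L$ exist as distributions in $t$, and they define $f$ and $g$.

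\begin{definition}
The system is \emph{locally controllable in $H_s$ in time $T$ with two controls} if, for every $\eps>0$, any two sufficiently small states $Y_0,Y_T\in H_s$ are joined by a trajectory $Y\in C([0,T];H^s)$ such that
\begin{equation}\label{size}
\sup_{0\le t\le T}\|Y(t)\|_{H^s}+\|f\|_{L^2(0,T)}+\|g\|_{L^2(0,T)}\le\eps .
\end{equation}
With \emph{one control} we also require $g=0$. The system is \emph{small-time} locally controllable if the property holds for all $T>0$.
\end{definition}

For $L\in\NN$ put $N=3L^2/(4\pi^2)$, and call $(k,l)\in(\N^*)^2$ a \textit{pair} if $k^2+kl+l^2=N$. Note that $3\mid N$ if and only if $k\equiv l\pmod 3$. Following \cite{NX}, we split $\NN$ into
\begin{align*}
\NN^1&=\{L\in\NN:\ \text{the only pair has } k=l\},\\
\NN^2&=\{L\in\NN:\ 3\nmid N\},\\
\NN^3&=\{L\in\NN:\ 3\mid N \text{ and some pair has } k\ne l\}.
\end{align*}
Their smallest elements are $2\pi$, $2\pi\sqrt{7/3}$ and $2\pi\sqrt7$. Our main result says that, in $H_4$, the second control matters exactly on $\NN^2$.

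\begin{thm}\label{main}
Consider the small-time local controllability of \eqref{sys}--\eqref{bc} in $H_4$.
\begin{enumerate}
\item[(i)] If $L\notin\NN$ or $L\in\NN^1$, it holds with one control.
\item[(ii)] If $L\in\NN^2$, it holds with two controls and fails with one.
\item[(iii)] If $L\in\NN^3$, it fails even with two controls.
\end{enumerate}
\end{thm}

This follows from two more precise results. Set
\[
\Omega=\Big\{\frac{(2k+l)(k-l)(k+2l)}{(3N)^{3/2}}:\ (k,l)\text{ a pair}\Big\},\qquad T_L=\sum_{\rho\in\Omega,\ \rho>0}\frac{\pi}{\rho},
\]
with $\Omega=\emptyset$ if $L\notin\NN$. Thus $T_L=0$ in case (i).

\begin{thm}\label{pos}
Let $s\in\{0,1,3,4\}$. The system is locally controllable in $H_s$ in time $T$
\begin{enumerate}
\item[(a)] with one control, for every $L>0$ and every $T>T_L$;
\item[(b)] with two controls, for every $L\in\NN^2$ and every $T>0$.
\end{enumerate}
For small $\delta=\|Y_0\|_{H^s}+\|Y_T\|_{H^s}$, one can take $\eps=C\delta^{1/3}$ in \eqref{size}, and $\eps=C\delta^{1/2}$ if $L\notin2\pi\N^*$, where $C=C(L,T)$.
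\end{thm}

\begin{thm}\label{neg}
Assume that either
\begin{enumerate}
\item[(a)] $L\in\NN^2$, $g=0$ and $n=1$; or
\item[(b)] $L\in\NN^3$, both controls are free, and $n=2$.
\end{enumerate}
There exist $T_0,\eps_0>0$, depending only on $L$, such that every trajectory with
\[
T\le T_0,\qquad \|Y\|_{L^\infty(0,T;W^{2n-1,\infty}(0,L))}\le\eps_0,\qquad w(\cdot,0)=0,\qquad Y(T)=0
\]
vanishes identically.
\end{thm}

In these two cases, then, no nonzero elevation released with zero velocity can be brought to rest quickly along a small trajectory.

Theorem \ref{pos} contrasts with Theorem C. The reason is that $w^2$ contains the product of two counter-propagating waves. At each end of the interval this product contributes a term that depends on the phase of the reflection there. The term is large enough to reverse the sign of the drift produced by the two waves separately: this is the inequality $\frac94>\frac43$ in \eqref{symb1}. A control frees the phase at its own end only.

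Section \ref{S2} reduces controllability to three hypotheses (H1), (H2) and (H3). Section \ref{S3} proves (H1) and describes the high frequency waves. Section \ref{S4} proves (H2) and (H3). The three theorems are proved in Section \ref{S5}, and Section \ref{S6} contains some comments. The asymptotic computation is in Appendix \ref{app}.

\section{The power series approach}\label{S2}

\subsection{Unreachable modes and loops}
System \eqref{sys} reads $\LL Y+G(Y)_x=0$, where $G(Y)=G(Y,Y)$ and
\[
\LL Y=(\eta_t+Pw,\ w_t+P\eta),\qquad G(Y,\tilde Y)=\tfrac12(\eta\tilde w+\tilde\eta w,\ w\tilde w).
\]
The system, its linearization and the condition $g=0$ are invariant under the \textit{time reversal} $(\eta,w)(t)\mapsto(\eta,-w)(-t)$.

We use the following result of Rosier \cite[Lemma 3.5 and its proof]{Ro}. For real $\rho$, the problem
\begin{equation}\label{ros}
P\phi+i\rho\phi=0,\qquad \phi=\phi'=0\ \text{ at } x=0,L,
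\end{equation}
has a nonzero solution if and only if $\rho\in\Omega$. The solution is then a combination of three exponentials $e^{i\xi x}$ with $\xi\in\pm\frac{2\pi}{3L}\{-2k-l,\,k-l,\,k+2l\}$, for one choice of the sign. These exponentials take a common value $\zeta$ at $x=L$. We normalize the solution $\phi_\rho$ so that
\begin{equation}\label{zeta}
\phi_\rho''(0)=1,\qquad \phi_\rho''(L)=\zeta,\qquad \zeta=1 \text{ if } 3\mid N,\qquad \zeta=e^{\pm2\pi i/3}\text{ if } 3\nmid N .
\end{equation}
A \textit{mode} is a function
\begin{equation}\label{mode}
e^{i\rho t}(\theta,u),\qquad \theta=\alpha_1\phi_\rho+\alpha_2\overline{\phi_\rho},\quad u=\alpha_1\phi_\rho-\alpha_2\overline{\phi_\rho},\qquad \rho\in\Omega,\ \ \alpha_1,\alpha_2\in\C.
\end{equation}
It satisfies $i\rho\theta+Pu=i\rho u+P\theta=0$. Let $\MM$ be the space of real-valued sums of modes, whose elements we write $\Phi=(\Theta,U)$. The space $M=\{\Phi(t):\Phi\in\MM\}\subset H_4$ is finite-dimensional and does not depend on $t$.

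The frequency $0$ occurs exactly when $L\in2\pi\N^*$. In that case we put $\varphi=1-\cos x$ and $\Phi_0=(\varphi,0)$, and we fix a complement $\MM_*$ of $\R\Phi_0$ in $\MM$. Otherwise we put $\MM_*=\MM$.

Let $Y\in C([0,T];H_0)\cap L^2(0,T;H_1)$ with $\LL Y\in L^1(0,T;H_0)$, and let $Z\in C^1([0,T];H_0)\cap C([0,T];[H^3\cap H^2_0]^2)$. Integration by parts gives
\begin{equation}\label{green}
\big[\langle Y,Z\rangle\big]_0^t=\int_0^t\big(\langle\LL Y,Z\rangle+\langle Y,\LL Z\rangle\big),
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the scalar product of $H_0$. In particular, every trajectory satisfies
\begin{equation}\label{drift}
\big[\langle Y,\Phi\rangle\big]_0^T=Q_\Phi(Y):=\iint G(Y)\cdot\Phi_x\,dx\,dt,\qquad\Phi\in\MM .
\end{equation}
We write $Q_\Phi(Y,\tilde Y)$ for the associated symmetric bilinear form, and we extend $Q_\Phi$ linearly to complex $\Phi$. Fix a basis $\Phi_1,\dots,\Phi_{n_*}$ of $\MM_*$ and set $Q=(Q_{\Phi_1},\dots,Q_{\Phi_{n_*}})$.

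For $j=0,1$ we define the Banach spaces
\begin{gather*}
\WW_j=L^1(0,T;H_j),\qquad \WW_{j+3}=W^{1,1}(0,T;H_j),\\
\ZZ_j=\big\{Y\in C([0,T];H_j)\cap L^2(0,T;H_1\cap H^{j+1}):\ \LL Y\in\WW_j,\ \ Y_x|_{x=0,L}\in L^2(0,T)\big\},\\
\ZZ_{j+3}=\{Y:\ Y,Y_t\in\ZZ_j\}.
\end{gather*}
Since $(Pw,P\eta)=\LL Y-Y_t$, we have $\ZZ_s\subset C([0,T];H^s)$, and the norm of $\ZZ_s$ dominates the left side of \eqref{size}. The map $(Y,\tilde Y)\mapsto G(Y,\tilde Y)_x$ is bounded from $\ZZ_s\times\ZZ_s$ to $\WW_s$. Indeed, $H^{j+1}$ is an algebra, and the derivative of a product of two functions of $H^2\cap H^1_0$ vanishes at both ends.

Let $I$ be an open interval and let $m\in\{1,2\}$ be the number of controls. A \textit{loop} in $I$ is a real solution of $\LL V=0$ of class $\ZZ_4$, compactly supported in time in $I$, and with $g=0$ if $m=1$. The loops form a vector space $\VV_m(I)$.

\subsection{A controllability criterion}
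Consider the following hypotheses.
\begin{enumerate}
\item[(H1)] \textit{(Linear order)} There is a bounded linear map $\RR:\WW_s\times H_s\times H_s\to\ZZ_s$ such that $Y=\RR(F,Y_0,Y_T)$ satisfies
\[
\LL Y=F,\qquad w_x(L,\cdot)=0,\qquad Y(0)=Y_0,\qquad Y(T)-Y_T\in M.
\]
\item[(H2)] \textit{(Quadratic order, on $I$)} For each $\Phi\in\MM_*\setminus\{0\}$ there is a nonempty open interval $I_\Phi\subset I$, every open subinterval of which carries a loop $V$ with $Q_\Phi(V)>0$.
\item[(H3)] \textit{(Cubic order)} If $L\in2\pi\N^*$, then $Q_{\Phi_0}$ vanishes on $\VV_m(0,T)$, and some $V_*\in\VV_m(0,T)$ satisfies $Q(V_*)=0$ and $\CC(V_*)\ne0$. Here
\[
\CC(V):=2Q_{\Phi_0}\big(V,\RR(-G(V)_x,0,0)\big).
\]
\end{enumerate}

\begin{lemma}\label{section}
Assume (H2) on $I$, and let $\VV'$ be a subspace of finite codimension in $\VV_m(I)$. There is a continuous map $\sigma:[-1,1]^{n_*}\to\VV'$ with $Q(\sigma(\xi))=\xi$. In particular $Q(\VV')=\R^{n_*}$.
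\end{lemma}

\begin{proof}
Loops with disjoint supports are orthogonal for every $Q_\Phi$. So, for $\Phi\in\MM_*\setminus\{0\}$, the form $Q_\Phi$ is positive definite on subspaces of arbitrarily large dimension, hence on an $n_*$-dimensional subspace of $\VV'$. The same subspace works for nearby $\Phi$. By compactness of the unit sphere of $\MM_*$, there is a finite-dimensional subspace of $\VV'$ on which every such $Q_\Phi$ has positive index at least $n_*$.

We now use a lemma from Agrachev and Sachkov \cite[Section 20.2]{AS}: if $Q$ is a quadratic map from a finite-dimensional space to $\R^{n_*}$, and $\lambda\cdot Q$ has index at least $n_*$ for all $\lambda\ne0$, then $Q$ has a zero at which its differential is onto. The implicit function theorem gives a continuous right inverse of $Q$ near $0\in\R^{n_*}$, and we rescale it by homogeneity.
\end{proof}

The next statement is a form of the method of \cite{CC,Ce}.

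\begin{prop}\label{crit}
Assume (H1), (H2) on $(0,T)$, and (H3). Then the system is locally controllable in $H_s$ in time $T$ with $m$ controls, with the bounds stated in Theorem \ref{pos}.
\end{prop}

\begin{proof}
Let $V\in\VV_m(0,T)$ have norm $O(h)$, where $\delta\le h$ and $h$ is small. By the contraction principle, the equation
\[
Y=V+\RR(-G(Y)_x,Y_0,Y_T)
\]
has a unique small solution in $\ZZ_s$. It depends continuously on $V$, and
\[
Y=V+\RR(-G(V)_x,0,0)+O(h^3+\delta).
\]
This $Y$ is a trajectory of norm $O(h)$ with $Y(0)=Y_0$ and $Y(T)-Y_T\in M$. It remains to choose $V$ so that all the numbers $\Delta_j=\langle Y(T)-Y_T,\Phi_j(T)\rangle$ vanish. If $\MM=\{0\}$, take $V=0$. Otherwise, \eqref{drift} and (H3) give
\[
\Delta_j=Q_{\Phi_j}(V)+O(h^3+\delta)\quad(1\le j\le n_*),\qquad \Delta_0=\CC(V)+O(h^4+\delta),
\]
where $\Delta_0$ is present only if $L\in2\pi\N^*$.

If $L\notin2\pi\N^*$, take $V=h\sigma(\xi)$ and $h=\Lambda\delta^{1/2}$. Then $h^{-2}\Delta_j=\xi_j+O(h+\Lambda^{-2})$. Fix $\Lambda$ large. For small $\delta$, the Poincar\'e--Miranda theorem gives a common zero in $[-1,1]^{n_*}$.

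If $L\in2\pi\N^*$, apply Lemma \ref{section} to $\VV'=\{W:Q(V_*,W)=0\}$. Then $Q(\tau V_*+\sigma(\xi))=\xi$ for all $\tau\in\R$, while
\[
\CC(\tau V_*+\sigma(\xi))=\tau^3\CC(V_*)+O(1+\tau^2).
\]
For a large $\tau_0$, this quantity has modulus at least $1$ and opposite signs on the two faces $\tau=\pm\tau_0$. Take $V=h(\tau V_*+\sigma(\xi))$ and $h=\Lambda\delta^{1/3}$. The errors in $h^{-2}\Delta_j$ and $h^{-3}\Delta_0$ are $O(h+\Lambda^{-3})$, and we conclude in the same way on $[-1,1]^{n_*}\times[-\tau_0,\tau_0]$.
\end{proof}

\section{Preliminaries}\label{S3}

\subsection{Hypothesis (H1)}
We borrow from \cite{CPR} the use of a dissipative boundary condition to gain regularity, and from \cite{Ro} the reduction to a spectral problem.

\begin{prop}\label{H1}
Hypothesis (H1) holds for all $L,T>0$ and $s\in\{0,1,3,4\}$.
\end{prop}

\begin{proof}
\textit{Step 1: a smoothing semigroup.} Let $A_+$ be defined like $A$, with $\eta'(0)=0$ replaced by $\eta'(0)=w'(0)$. Its adjoint is $Y\mapsto(Pw,P\eta)$, with this condition replaced by $\eta'(0)=-w'(0)$. Both operators have quadratic form $-w'(0)^2$, so $A_+$ generates a contraction semigroup $S(t)$. For $Y=S(t)Y_0$ with $Y_0\in D(A_+)$, and for an affine function $q(x)$,
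\begin{gather*}
\frac{d}{dt}\|Y\|_{H_0}^2=-|Y_x(0,t)|^2,\\
\frac{d}{dt}\int_0^Lq\,\eta w\,dx=\frac12\int_0^Lq'\big(|Y|^2-3|Y_x|^2\big)dx+\frac12\big[q|Y_x|^2\big]_0^L .
\end{gather*}
The choices $q=1$ and $q=L-x$ show that $Y_0\mapsto S(\cdot)Y_0$ is bounded from $H_0$ to $\ZZ_0$. Applying this to $A_+Y_0$, we see that it is also bounded from $[H^3_0]^2$ to $C([0,T];H^3)\cap L^2(0,T;H^4)$. Since $[L^2,H^3_0]_{1/3}=H^1_0$, it is bounded from $H_1$ to $\ZZ_1$.

Hence $\Gamma_+F=\int_0^tS(t-t')F(t')\,dt'$ is bounded from $\WW_s$ to $\ZZ_s$. For $s=3,4$ this uses $\partial_t\Gamma_+F=S(t)F(0)+\Gamma_+F_t$. Time reversal gives a second right inverse $\Gamma_-$ of $\LL$, with the same bounds, with $g=0$, and with $\Gamma_-F(T)=0$.

\textit{Step 2: closed range.} Let $X_s\subset\WW_s$ be the image under $\LL$ of
\[
\{Y\in\ZZ_s:\ g=0,\ Y(0)=Y(T)=0\}.
\]
The operator $\Gamma=(1-t/T)\Gamma_++(t/T)\Gamma_-$ takes its values in this space, and $\LL\Gamma=\mathrm{Id}+K$ with $K=(\Gamma_--\Gamma_+)/T$. The embedding $\ZZ_s\subset\WW_s$ is compact by the Aubin--Lions--Simon lemma, so $K$ is compact on $\WW_s$. Since $X_s$ contains the range of $\mathrm{Id}+K$, it is closed and of finite codimension. Moreover $\LL$ has a bounded linear right inverse from $X_s$ to the space above: use $\Gamma$ and a right inverse of $\mathrm{Id}+K$ on its range, and choose preimages on a finite-dimensional complement.

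Let $k_s$ and $k_s^*$ be the dimensions of the kernels of $\mathrm{Id}+K$ in $\WW_s$ and of its adjoint in $\WW_s'$. As $\WW_s$ is dense in $\WW_0$, the Fredholm alternative gives $k_s\le k_0=k_0^*\le k_s^*=k_s$. The two adjoint kernels therefore coincide. So every functional that annihilates $X_s$ is given by some $\Phi\in\WW_0'=L^\infty(0,T;H_0)$.

\textit{Step 3: such a $\Phi=(\Theta,U)$ belongs to $\MM$.} Let $\chi\in C_c^\infty(0,T)$. Testing with $Y=\chi(t)e^{tA}Y_*$, $Y_*\in D(A^3)$, gives $\Phi=e^{tA}\Phi_*$ for some $\Phi_*\in H_0$. Testing with $Y=\chi(t)(\psi(x)\sin x,0)$, where $\psi$ is a cutoff equal to $1$ near $0$ and to $0$ near $L$, gives $U_x(0,\cdot)=0$. Thus $\Phi_*\in O_T$, where
\[
O_\tau=\Big\{\Psi\in H_0:\ \int_0^te^{t'A}\Psi\,dt'\in D(A_+)\ \text{ for } 0\le t\le\tau\Big\}.
\]
For $\Psi\in O_\tau$ this integral solves $Z'=A_+Z+\Psi$, so $e^{tA}\Psi=S(t)\Psi$ on $[0,\tau]$. The map $\Psi\mapsto e^{tA}\Psi$ from $O_\tau$ to $L^1(0,\tau;H_0)$ is therefore compact. It is also a multiple of an isometry, so $O_\tau$ has finite dimension.

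The spaces $O_\tau$ decrease with $\tau$, so $O_{\tau_1}=O_{\tau_2}$ for some $0<\tau_1<\tau_2<T$. As $e^{tA}O_{\tau_2}\subset O_{\tau_1}$ for $0\le t\le\tau_2-\tau_1$, this space is invariant under the group. Its complexification is then spanned by eigenvectors $(\theta,u)$ of $A$ with $u'(0)=0$. If $i\rho$ is the eigenvalue, $h=\theta\pm u$ solves $Ph\pm i\rho h=0$ with $h(0)=h(L)=h'(0)=0$. Multiplying by $\bar h$, integrating and taking real parts gives $h'(L)=0$. By \eqref{ros}, $O_T\subset O_{\tau_1}\subset M$.

Together with \eqref{green}, this shows that
\[
X_s=\Big\{F\in\WW_s:\ \int_0^T\langle F,\Phi\rangle\,dt=0\ \text{ for all }\Phi\in\MM\Big\}.
\]

\textit{Step 4: the end states.} Define $e\in M$ by
\[
\langle Y_T+e,\Phi(T)\rangle=\langle Y_0,\Phi(0)\rangle+\int_0^T\langle F,\Phi\rangle\,dt,\qquad\Phi\in\MM .
\]
Choose $W\in\ZZ_s$ with $g=0$, $W(0)=Y_0$ and $W(T)=Y_T+e$ as follows. For $s=3,4$, interpolate linearly in time. For $s=0,1$, add $(1-t/T)S(t)Y_0$ and its time-reversed analogue. By \eqref{green}, $F-\LL W\in X_s$. Adding to $W$ the preimage given by Step 2 defines $\RR$.
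\end{proof}

We shall use the following consequence, on an arbitrary compact time interval.

\begin{lemma}\label{corr}
Let $F\in\WW_4$ vanish near the ends of the time interval and satisfy $\int\langle F,\Phi\rangle\,dt=0$ for all $\Phi\in\MM$. Then the extension by zero of $Y=\RR(F,0,0)$ is of class $\ZZ_4$ and solves $\LL Y=F$ for all $t\in\R$.
\end{lemma}

\begin{proof}
The final state lies in $M$, and it is orthogonal to $M$ by \eqref{green}. So $Y$ vanishes at both ends of the time interval, and by the equation so does $Y_t$.
\end{proof}

\subsection{Behavior of the high frequency waves}
For large $z>0$, define $\kappa=\kappa(z)>0$ and $\mu$ by
\[
\kappa^3-\kappa=z,\qquad \mu=\sqrt{3\kappa^2/4-1}+i\kappa/2=\kappa e^{i\pi/6}+O(\kappa^{-1}).
\]
The roots of $\lambda^3+\lambda+iz$ are $i\kappa$, $-\mu$ and $\bar\mu$. The solutions of $PE+izE=0$ that vanish at $0$ and $L$ are the multiples of
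\begin{equation}\label{E}
E(x,z)=e^{i\kappa(x-L/2)}-\alpha e^{-\mu x}-\bar\alpha e^{-\bar\mu(L-x)},\qquad \alpha+\bar\alpha e^{-\bar\mu L}=e^{-i\kappa L/2}.
\end{equation}
Here $\alpha-e^{-i\kappa L/2}$ and its derivatives are exponentially small in $\kappa$, and $E(L-x,z)=\overline{E(x,z)}$. Since $\partial_z=(3\kappa^2-1)^{-1}\partial_\kappa$, we have, for $j,j'\geq0$ and $n=1,2$,
\begin{equation}\label{Ebounds}
\|\partial_z^jE\|_{H^{j'}}\le C\kappa^{j'-2j},\qquad \|E\|_{H^{-n}}\asymp\kappa^{-n},\qquad\|\partial_zE\|_{H^{-n}}\le C\kappa^{-n-2}.
\end{equation}
For the upper bounds in $H^{-n}$, integrate each exponential $n$ times. For the lower bound, test against $\psi(x)e^{-i\kappa x}$ with $\psi\in C_c^\infty(0,L)$ and $\int\psi=1$.

The solutions of $\LL Y=0$ with time frequency $z$ and zero Dirichlet data are $e^{izt}\EE_v(z)$, where
\[
\EE_v(z)=(aE+b\bar E,\ aE-b\bar E),\qquad v=(a,b)\in\C^2.
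\]
We have $E_x(0,z)=-\overline{E_x(L,z)}=\sqrt3\,\kappa\, e^{i(\pi/3-\kappa L/2)}(1+O(\kappa^{-2}))$. Hence the condition $g=0$ reads
\begin{equation}\label{beta}
b=\beta(z)a,\qquad \beta(z)=E_x(L,z)\big/\overline{E_x(L,z)}=e^{i(\kappa L-2\pi/3)}+O(\kappa^{-2}),
\end{equation}
where $|\beta|=1$ and $\partial_z^j\beta=O(\kappa^{-2j})$.

For a mode $\Phi=e^{i\rho t}(\theta,u)$, consider the complex bilinear form
\[
B(Y,\tilde Y)=\int_0^LG(Y,\tilde Y)\cdot(\theta',u')\,dx .
\]
Let $\hat Y(z)=(2\pi)^{-1/2}\int e^{-izt}Y(t)\,dt$. For real $Y\in L^2(\R;H_0)$, Plancherel's formula and the symmetry $z\mapsto-z-\rho$ of the integrand give
\begin{equation}\label{planch}
Q_\Phi(Y)=2\int_{-\rho/2}^{\infty}B\big(\hat Y(z),\overline{\hat Y(z+\rho)}\big)\,dz .
\end{equation}
Both the positive and the negative results rest on the next proposition, which is proved in Appendix \ref{app}.

\begin{prop}\label{symbol}
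Set $\BB_z(v,\tilde v)=B\big(\EE_v(z),\overline{\EE_{\tilde v}(z+\rho)}\big)$ and $\gamma=e^{i(\pi/3-\kappa L)}$. The following holds as $z\to+\infty$.
\begin{enumerate}
\item[(i)] $|\BB_z(v,\tilde v)|\le C\kappa^{-2}|v||\tilde v|$. Uniformly for $v=(a,b)$ with $|a|=|b|=1$,
\begin{equation}\label{symb1}
\kappa^2\BB_z(v,v)=\Big(\frac43+\frac94c_0\Big)u''(0)-\Big(\frac43+\frac94c_L\Big)u''(L)+O(\kappa^{-1}),
\end{equation}
where $c_0=\Re(a\bar b\gamma)$ and $c_L=\Re(a\bar b\bar\gamma)$.
\item[(ii)] If $3\mid N$ and $u''(0)=0$, then
\begin{equation}\label{symb2}
\kappa^4\BB_z(v,\tilde v)=\frac{5L}{18}\,i\rho\,\theta''(0)\ v\cdot\bar{\tilde v}+O(\kappa^{-1}|v||\tilde v|).
\end{equation}
\end{enumerate}
\end{prop}

Under the one-control constraint \eqref{beta}, the phase at $x=L$ is frozen:
\begin{equation}\label{frozen}
c_0=-\cos(2\kappa L)+O(\kappa^{-2}),\qquad c_L=\tfrac12+O(\kappa^{-2}).
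\end{equation}

\section{Proof of hypotheses (H2) and (H3)}\label{S4}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{packet}
Let $\chi\in C_c^\infty(I)$ be real. Let $(c_0,c_L)\in[-1,1]^2$, with $c_L=\frac12$ if $m=1$. There are loops $V_z\in\VV_m(I)$ such that, along a sequence $z\to\infty$ and for all $\Phi\in\MM$,
\begin{equation}\label{lim1}
\kappa^2Q_\Phi(V_z)\to\int\chi^2\Big[\Big(\frac43+\frac94c_0\Big)U_{xx}(0,t)-\Big(\frac43+\frac94c_L\Big)U_{xx}(L,t)\Big]dt .
\end{equation}
If $3\mid N$ and $U_{xx}(0,\cdot)\equiv0$, then moreover
\begin{equation}\label{lim2}
\kappa^4Q_\Phi(V_z)\to\frac{5L}9\int\chi^2\,\Theta_{xxt}(0,t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $v(z)=(1,b)$, where $b=\beta(z)$ if $m=1$, and $b$ is a constant of modulus one if $m=2$. Write $\EE(z)=\EE_{v(z)}(z)$ and
\[
W_z=\sqrt2\,\Re\Big(e^{izt}\sum_{j=0}^5\frac{(-i)^j}{j!}\chi^{(j)}(t)\,\partial_z^j\EE(z)\Big).
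\]
This function vanishes at $x=0,L$, and has $g=0$ if $m=1$. Differentiating the equation for $\EE$ in $z$ gives $\LL(e^{izt}\partial_z^j\EE)=-ij\,e^{izt}\partial_z^{j-1}\EE$. The sum therefore telescopes:
\[
\LL W_z=\sqrt2\,\Re\Big(e^{izt}\frac{(-i)^5}{5!}\chi^{(6)}\partial_z^5\EE\Big),\qquad \|\LL W_z\|_{\WW_4}=O(\kappa^{3+1-10}).
\]
By \eqref{green}, Lemma \ref{corr} applies to $\LL W_z$ on a fixed compact subinterval of $I$. Hence $V_z=W_z-\RR(\LL W_z,0,0)$ is a loop. By Taylor's formula, \eqref{Ebounds} and the rapid decay of $\hat\chi$, it differs by $O(\kappa^{-6})$ in $L^2(\R;H_0)$ from
\[
V_z^\flat=\pi^{-1/2}\Re\int_{|y|\le\kappa}\hat\chi(y)\,e^{i(z+y)t}\EE(z+y)\,dy .
\]
Both functions are bounded in that space, so $Q_\Phi(V_z)=Q_\Phi(V_z^\flat)+O(\kappa^{-6})$. For a mode $\Phi$, \eqref{planch} gives
\[
Q_\Phi(V_z^\flat)=\int_{|y|,|y+\rho|\le\kappa}\hat\chi(y)\overline{\hat\chi(y+\rho)}\ \BB_{z+y}\big(v(z+y),v(z+y+\rho)\big)\,dy .
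\]
On this range $\kappa$, $\gamma$ and $v$ vary by $O(\kappa^{-1})$. Also $\int\hat\chi(y)\overline{\hat\chi(y+\rho)}\,dy=\int\chi^2e^{i\rho t}dt$. We apply Proposition \ref{symbol} and sum over the frequencies of $\Phi$. For \eqref{lim2}, note that $U_{xx}(0,\cdot)\equiv0$ forces $u''(0)=0$ at each frequency.

Finally, let $z\to\infty$ with $\kappa L$ fixed modulo $2\pi$. If $m=1$, \eqref{frozen} allows any value of $c_0$. If $m=2$, the arguments of $\bar b\gamma$ and $\bar b\bar\gamma$ can be prescribed independently.
\end{proof}

\begin{lemma}\label{trig}
A nonzero real trigonometric polynomial $p$ with frequencies in $\Omega\setminus\{0\}$ is positive somewhere on every open interval $I$ of length $|I|>T_L$.
\end{lemma}

\begin{proof}
The product over the positive $\rho\in\Omega$ of the operators $p\mapsto p+p(\cdot+\pi/\rho)$ annihilates $p$. If $p\le0$ on $I$, it follows that $p(t)=0$ whenever $t$ and $t+T_L$ lie in $I$. Then $p\equiv0$ by analyticity.
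\end{proof}

\subsection{Proof of (H2)}

\begin{prop}\label{H2}
Hypothesis (H2) holds on $I$ if $m=1$ and $|I|>T_L$. It holds on every $I$ if $m=2$ and $L\in\NN^2$.
\end{prop}

\begin{proof}
Let $\Phi\in\MM_*\setminus\{0\}$. By Lemma \ref{packet}, it is enough to make the factor of $\chi^2$ in \eqref{lim1} or \eqref{lim2} positive at one point of $I$.

Suppose $3\nmid N$. A mode has $u''(0)=\alpha_1-\alpha_2$ and $u''(L)=\alpha_1\zeta-\alpha_2\bar\zeta$ with $\zeta\ne\bar\zeta$. So $U_{xx}(0,\cdot)$ and $U_{xx}(L,\cdot)$ cannot both vanish identically on $I$. If $m=2$, the two coefficients in \eqref{lim1} range independently over $[-\frac{11}{12},\frac{43}{12}]$, which is a neighborhood of $0$, and we are done. If $m=1$, the bracket in \eqref{lim1} is not identically zero for some $c_0$. Since $0\notin\Omega$, Lemma \ref{trig} applies.

Suppose $3\mid N$ and $m=1$. Then $U_{xx}(0,\cdot)=U_{xx}(L,\cdot)$, and the bracket equals
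\begin{equation}\label{both}
\tfrac94\big(c_0-\tfrac12\big)U_{xx}(0,t).
\end{equation}
If $U_{xx}(0,\cdot)\not\equiv0$, we conclude with $c_0=1$ or $c_0=-1$. Otherwise every frequency of $\Phi$ has $\alpha_1=\alpha_2$ and $\theta''(0)=2\alpha_1$. As $\Phi\notin\R\Phi_0$, some nonzero frequency is present. So Lemma \ref{trig} applies to $\Theta_{xxt}(0,\cdot)$, and we use \eqref{lim2}.
\end{proof}

\subsection{Proof of (H3)}
The loop $V_*$ consists of three successive pulses. The first creates, at second order, the steady flow $(0,\varphi)$. The second interacts with this flow and moves the state along $\Phi_0$. The third removes the flow.

For \eqref{kdv}, the vanishing of the quadratic term along $\varphi$ was observed in \cite{CC}. The kernel used below is suggested by the second variation of a Dirichlet eigenvalue of the KdV Lax operator, the quantity studied in \cite{ZL}.

\begin{prop}\label{H3}
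Hypothesis (H3) holds if $m=1$ and $T>T_L$.
\end{prop}

\begin{proof}
Let $L\in2\pi\N^*$.

\textit{Step 1: a formula for $\CC$.} Consider the symmetric operator
\[
(\mathsf Kh)(x)=\int_0^L\operatorname{sgn}(x-y)\big[\sin(x-y)-\sin x+\sin y\big]h(y)\,dy .
\]
The bracket is annihilated by $P$. On the diagonal, the bracket and its first two $x$-derivatives equal $0$, $\varphi$ and $\varphi'$. It follows that
\[
P\mathsf Kh=2\varphi h'+4\varphi'h,\qquad \mathsf Kh|_{x=0,L}=0,\qquad (\mathsf Kh)'(0)=-(\mathsf Kh)'(L)=\int_0^L\varphi h .
\]
For $h,\tilde h\in H^3\cap H^1_0$ we have $\int(hP\tilde h+\tilde hPh)=-[h'\tilde h']_0^L$. Taking $\tilde h=\mathsf K\psi$ with a test function $\psi$ gives $\mathsf KPh=2\varphi h'-2\varphi'h+\ell(h)\varphi$, where $\ell(h)=h'(0)+h'(L)$. Hence
\[
(P\mathsf K-\mathsf KP)h=6\varphi'h-\ell(h)\varphi .
\]

For a loop $V=(\eta,w)$ in $(0,T)$, set
\[
Z[V](t)=(\mathsf K\eta,\mathsf Kw)(t)-\varphi\int_t^T\big(\ell(w),\ell(\eta)\big)\,dt' .
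\]
Then $\LL Z[V]=6\varphi'\,(w,\eta)$ and $Z[V](T)=0$. By \eqref{green}, $V(t)$ is orthogonal to $(\varphi,0)$ and $(0,\varphi)$, so $Z[V](t)\in[H^2_0]^2$. Using \eqref{green} again, we get, for every $W\in\ZZ_0$ with $W(0)=0$,
\[
12\,Q_{\Phi_0}(V,W)=\int_0^T\langle\LL Z[V],W\rangle\,dt=-\int_0^T\langle Z[V],\LL W\rangle\,dt .
\]
The choice $W=V$ gives $Q_{\Phi_0}(V)=0$. The choice $W=\RR(-G(V)_x,0,0)$ gives
\begin{equation}\label{cubic}
\CC(V)=-\frac16\iint Z[V]_x\cdot G(V)\,dx\,dt .
\end{equation}

\textit{Step 2: three pulses.} Fix $t_0>0$ with $T-t_0>T_L$. By Lemma \ref{packet} and \eqref{both}, there is $V^1\in\VV_1(0,t_0/2)$ with $Q_{(0,\varphi)}(V^1)\ne0$.

The steady solution $\Sigma=(\sin x,0)$ of the linear system is orthogonal to $M$. For nonzero frequencies this holds because $\langle\Sigma,\Phi(t)\rangle$ is constant by \eqref{green}, and for the zero frequency because $\int\varphi\sin x=0$. Let $\chi$ be a smooth step from $0$ to $1$ inside a compact subinterval of $(t_0/2,t_0)$. By Lemma \ref{corr} on this subinterval, $W=\chi\Sigma-\RR(\chi'\Sigma,0,0)$ solves $\LL W=0$, vanishes before the subinterval and equals $\Sigma$ after it. For small $\tau>0$,
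\[
V^2=\tau^{-1}\big(W-W(\cdot-\tau)\big)\in\VV_1(t_0/2,t_0),\qquad \int V^2\,dt=\Sigma .
\]
Consequently $Z[V^2]=-2(0,\varphi)$ for $t\le t_0/2$, and $Z[V^2]=0$ for $t\ge t_0$.

Given $\lambda\in\R$, Proposition \ref{H2} and Lemma \ref{section} provide $V^3\in\VV_1(t_0,T)$ with $Q(V^3)=-\lambda^2Q(V^1)-Q(V^2)$. The three supports are disjoint, so the loops
\[
V_\pm=V^2\pm(\lambda V^1+V^3)
\]
satisfy $G(V_\pm)=\lambda^2G(V^1)+G(V^2)+G(V^3)$ and $Q(V_\pm)=0$. Since $Z[\cdot]$ is linear, \eqref{cubic} gives
\[
\frac{\CC(V_+)+\CC(V_-)}2=-\frac16\iint Z[V^2]_x\cdot G(V_+)=\CC(V^2)+\frac{\lambda^2}3\,Q_{(0,\varphi)}(V^1).
\]
Choose $\lambda$ so that the right side is not zero. Then one of $V_+$ and $V_-$ is the required $V_*$.
\end{proof}

\section{Controllability and obstruction: Proof of the main results}\label{S5}

\subsection{Proof of Theorem \ref{pos}}
Propositions \ref{H1}, \ref{H2} and \ref{H3} verify the hypotheses of Proposition \ref{crit}. In case (b) we have $L\notin2\pi\N^*$, so (H3) is void. \qed

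\subsection{Proof of Theorem \ref{neg}}
As in \cite{CKN,NX}, we use the Fourier transform in time to show that a quadratic drift is coercive. As in \cite{BM}, the remainder is absorbed by interpolation.

Since $w(\cdot,0)=0$, time reversal extends $Y$ to a trajectory on $[-T,T]$ that vanishes at both ends. Extend it by zero to $t\in\R$, and set
\[
\eps=\|Y\|_{L^\infty(\R;W^{2n-1,\infty})},\qquad D=\|Y\|_{L^2(\R;H^{-n})}.
\]
We may assume $T,\eps\le1$, and we must show that $D=0$. Choose $\rho\in\Omega$ with $\rho>0$, and the mode
\[
\Phi=e^{i\rho t}(\Re\phi_\rho,\ i\Im\phi_\rho),\qquad \theta''(0)=1,\quad u''(0)=0,\quad u''(L)=i\Im\zeta .
\]
By \eqref{drift}, $Q_\Phi(Y)=0$. Below, $R$ is a large parameter, $C$ depends only on $L$, and $C_R$ depends only on $L$ and $R$.

\textit{Step 1: the nonlinear term.} At a fixed time, let $y^{(n)}=Y$, with $y$ orthogonal to the polynomials of degree less than $n$. Then $\|y\|_{L^2}\le C\|Y\|_{H^{-n}}$ and $\|y\|_{W^{3n-1,\infty}}\le C\eps$. The components of $\partial_x^{n-1}G(Y)$ are sums of products of two derivatives of components of $y$, whose orders add up to $3n-1$. The Gagliardo--Nirenberg inequality
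\[
\|y^{(j)}\|_{L^{2/(1-\vartheta)}}\le C\|y\|_{L^2}^{1-\vartheta}\|y\|_{W^{3n-1,\infty}}^{\vartheta},\qquad\vartheta=\frac j{3n-1},
\]
and H\"older's inequality give $\|\partial_x^{n-1}G(Y)\|_{L^2}\le C\eps\|Y\|_{H^{-n}}$. Thus
\begin{equation}\label{nu}
\nu(z):=\big\|\partial_x^{n-1}\widehat{G(Y)}(z)\big\|_{L^2(0,L)}\qquad\text{satisfies}\qquad\|\nu\|_{L^2(\R)}\le C\eps D .
\end{equation}
For each $z$, the function $\hat Y(z)\in[H^3\cap H^1_0]^2$ solves
\begin{equation}\label{ode}
iz\hat Y+(P\hat w,P\hat\eta)=-\partial_x\widehat{G(Y)},
\end{equation}
with $\hat w_x(L,z)=0$ in case (a). Note that $\widehat{G(Y)}(z)\in H_1$.

\textit{Step 2: low frequencies.} Apply $\|h\|_{L^2}\le C(\|h'''\|_{H^{-3}}+\|h\|_{H^{-3}})$ to \eqref{ode}. For $|z|\le R+\rho$ this gives $\|\hat Y(z)\|_{L^2}\le C_R(\|\hat Y(z)\|_{H^{-n}}+\nu(z))$. By the Cauchy--Schwarz inequality, $\|\hat Y(z)\|_{H^{-n}}\le T^{1/2}D$. Therefore
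\begin{equation}\label{low}
\int_{|z|\le R+\rho}\|\hat Y(z)\|_{L^2}^2\,dz\le C_R(T+\eps^2)D^2 .
\end{equation}

\textit{Step 3: high frequencies.} For large $z$ and $h\in H^1_0(0,L)$, the problem
\[
Pr\pm izr=h',\qquad r(0)=r(L)=r'(L)=0,
\]
has a solution with $\|r\|_{L^2}\le C\kappa^{-n}\|h^{(n-1)}\|_{L^2}$. By conjugation it suffices to check this for the sign $+$. A fundamental solution on $\R$ is
\[
e_z(x)=\frac{e^{i\kappa x}}{1-3\kappa^2}+\frac{e^{-\mu x}}{1+3\mu^2}\quad(x>0),\qquad e_z(x)=-\frac{e^{\bar\mu x}}{1+3\bar\mu^2}\quad(x<0).
\]
It lies in $W^{2,\infty}(\R)$, with $|e_z^{(j)}|\le C\kappa^{j-2}$ for $j\le2$. Extend $h$ by zero. Then $r_0=e_z*h'=e_z'*h$ satisfies $|r_0|+\kappa^{-1}|r_0'|\le C\kappa^{-n}\|h^{(n-1)}\|_{L^2}$. We correct the Dirichlet values with $e^{-\mu x}$ and $e^{-\bar\mu(L-x)}$, and then the derivative at $L$ with $E$. The coefficients obey the same bound, because $|E_x(L,z)|\asymp\kappa$.

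Applying this to the equations for $\hat\eta\pm\hat w$, we can write
\begin{equation}\label{dec}
\hat Y(z)=\EE_{v(z)}(z)+r(z),\qquad\|r(z)\|_{L^2}\le C\kappa^{-n}\nu(z),\qquad z\ge R .
\end{equation}
In case (a), $v(z)$ satisfies \eqref{beta}. Put $\|v\|_*^2=\int_R^\infty\kappa^{-2n}|v|^2dz$. From \eqref{Ebounds}, \eqref{nu}, \eqref{low} and $\hat Y(-z)=\overline{\hat Y(z)}$, we obtain
\begin{equation}\label{equiv}
\|v\|_*\le CD,\qquad D^2\le C\|v\|_*^2+C_R(T+\eps^2)D^2 .
\end{equation}

Next, $\hat Y(\cdot+\rho)-\hat Y$ is the transform of $(e^{-i\rho t}-1)Y$, so its norm in $L^2(\R;H^{-n})$ is at most $\rho TD$. By \eqref{Ebounds} we also have $\|\EE_v(z+\rho)-\EE_v(z)\|_{H^{-n}}\le C\kappa^{-n-2}|v|$. Subtracting \eqref{dec} at $z$ from \eqref{dec} at $z+\rho$ therefore gives
\begin{equation}\label{shift}
\|v(\cdot+\rho)-v\|_*\le C(T+\eps+R^{-2/3})D .
\end{equation}

\textit{Step 4: conclusion.} We use \eqref{planch} in the identity $Q_\Phi(Y)=0$. The part $z\le R$ is bounded by \eqref{low}. For $z\ge R$ we insert \eqref{dec}. The terms containing $r$ contribute at most
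\[
C\big(\|v\|_*\|\nu\|_{L^2}+\|\nu\|_{L^2}^2\big)\le C\eps D^2 .
\]
What remains is $\int_R^\infty\BB_z(v(z),v(z+\rho))\,dz$. In both cases Proposition \ref{symbol} gives $|\BB_z(v,\tilde v)|\le C\kappa^{-2n}|v||\tilde v|$, so \eqref{shift} allows us to replace $v(z+\rho)$ by $v(z)$. Finally,
\[
\BB_z(v(z),v(z))=\kappa^{-2n}|v(z)|^2\big(\omega_n+O(\kappa^{-1})\big),\qquad \omega_1=-\frac{59}{48}\,i\Im\zeta,\quad\omega_2=\frac{5L}{18}\,i\rho .
\]
In case (a) this follows from \eqref{symb1} and \eqref{frozen}, since $u''(0)=0$ and $|v|^2=2|a|^2$. In case (b) it is \eqref{symb2}. In each case $\omega_n\ne0$. Hence
\[
\|v\|_*^2\le\big(CR^{-1/3}+C_R(T+\eps)\big)D^2,
\]
and by \eqref{equiv} a bound of the same form holds for $D^2$. Choosing $R$ large, and then $T_0$ and $\eps_0$ small, we get $D=0$. \qed

\subsection{Proof of Theorem \ref{main}}
The positive statements are contained in Theorem \ref{pos}. For the negative ones, take $Y_0=(\delta\psi,0)$ and $Y_T=0$, with $0\ne\psi\in C_c^\infty(0,L)$ and any $\delta>0$. Since $H^4\subset W^{3,\infty}$, Theorem \ref{neg} excludes every trajectory joining these states that satisfies \eqref{size}, if $T\le T_0$ and $\eps$ is small. \qed

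\section{Further comments}\label{S6}
We end with some remarks on the scope of these results.
\begin{itemize}
\item For $L\in\NN^2$, the control $g$ alone does no better than $f$ alone: Theorem \ref{neg}(a) also holds with $f=0$ in place of $g=0$. In Step 3 impose $r'(0)=0$ instead of $r'(L)=0$. The constraint becomes $b=-\bar\beta a$, so $c_0=-\frac12+O(\kappa^{-2})$. The mode with $\alpha_1=\bar\zeta$ and $\alpha_2=\zeta$ has $u''(L)=0$ and $u''(0)\ne0$. Its coefficient in \eqref{symb1} is $\frac43-\frac98=\frac5{24}\neq0$, and the rest of the proof is unchanged.
\item Theorem \ref{neg} applies to every small trajectory, however its controls are generated. For $L\in\NN^2$, no feedback law acting through $f$ alone, even a nonlinear or time-varying one, can bring all small smooth states to rest by time $T_0$ while keeping them small in $W^{1,\infty}$.
\item Since $H^3\subset W^{1,\infty}$, parts (i) and (ii) of Theorem \ref{main} also hold in $H_3$. We have not proved the obstructions for trajectories that are small only in $H_0$ or $H_1$, and we make no claim about large trajectories. The $L^2$ obstruction of \cite{ZL} for \eqref{kdv} uses a Lax pair, and we know of none for \eqref{sys}. We do not know whether the time $T_L$ is optimal when it is positive.
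\end{itemize}

\appendix
\section{Proof of Proposition \ref{symbol}}\label{app}
Write $\tilde E=E(\cdot,z+\rho)$ and
\[
d=\kappa(z+\rho)-\kappa(z)=\frac{\rho}{3\kappa^2}+O(\kappa^{-4}).
\]
Define
\[
I_+(h)=\int_0^LE\,\overline{\tilde E}\,h',\quad I_-(h)=\int_0^L\overline E\,\tilde E\,h',\quad J_+(h)=\int_0^LE\tilde E\,h',\quad J_-(h)=\int_0^L\overline{E\tilde E}\,h' .
\]
Expanding $G$, we find, for $v=(a,b)$ and $\tilde v=(\tilde a,\tilde b)$,
\begin{equation}\label{A0}
\BB_z(v,\tilde v)=a\bar{\tilde a}\,I_+\big(\tfrac u2+\theta\big)+b\bar{\tilde b}\,I_-\big(\tfrac u2-\theta\big)-\tfrac12a\bar{\tilde b}\,J_+(u)-\tfrac12b\bar{\tilde a}\,J_-(u).
\end{equation}

Let $h$ be a linear combination of $\theta$ and $u$. Then so is $Ph$, and hence $h=h'=h'''=0$ and $h''''=-h''$ at both ends. If $\Re\lambda\ge0$ and $|\lambda|\asymp\kappa$, five integrations by parts give
\begin{equation}\label{A1}
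\int_0^Le^{-\lambda x}h'\,dx=(\lambda^{-2}-\lambda^{-4})\big(h''(0)-e^{-\lambda L}h''(L)\big)+O(\kappa^{-5}).
\end{equation}
We multiply out \eqref{E}. Products of a boundary layer at $0$ with one at $L$ are exponentially small. The contributions of $x=L$ follow from those of $x=0$ through $E(L-x,z)=\overline{E(x,z)}$.

\textit{The integrals $I_\pm$.} The product $E\overline{\tilde E}$ contains the slowly varying term $e^{-id(x-L/2)}$, which contributes
\[
id\int_0^Le^{-id(x-L/2)}h\,dx=id\int_0^Lh+d^2\int_0^L\big(x-\tfrac L2\big)h+O(\kappa^{-6}).
\]
Its layer at $x=0$ is, up to exponentially small terms and changes of size $O(d)$ in the exponents,
\[
e^{idL/2}\big(e^{-(\mu+\bar\mu)x}-e^{-(\mu+i\kappa)x}-e^{-(\bar\mu-i\kappa)x}\big).
\]
Such changes alter \eqref{A1} by $O(\kappa^{-5})$. Up to $O(\kappa^{-1})$, the three exponents are $\sqrt3\kappa$ and $\sqrt3\kappa e^{\pm i\pi/3}$. So this layer contributes $c\,e^{idL/2}h''(0)+O(\kappa^{-5})$, where $c=c(\kappa)$ is real and
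\[
c=\frac{1-2\cos(2\pi/3)}{3\kappa^2}+O(\kappa^{-4})=\frac2{3\kappa^2}+O(\kappa^{-4}).
\]
Adding the layer at $L$, and conjugating for $I_-$, we obtain
\begin{equation}\label{A2}
I_\pm(h)=c\big(e^{\pm idL/2}h''(0)-e^{\mp idL/2}h''(L)\big)\pm id\int_0^Lh+d^2\int_0^L\big(x-\tfrac L2\big)h+O(\kappa^{-5}).
\end{equation}

\textit{The integrals $J_\pm$.} All the exponents in $E\tilde E$ that are not negligible have size $\kappa$. Near $x=0$, up to changes of size $O(d)$ in the exponents and in the phase, this product is
\[
e^{-i\kappa L}\big(e^{2i\kappa x}-2e^{-\bar\mu x}+e^{-2\mu x}\big).
\]
Since $-\frac14-2e^{i\pi/3}+\frac14e^{-i\pi/3}=-\frac94e^{i\pi/3}$, formula \eqref{A1} gives
\begin{equation}\label{A3}
J_\pm(h)=-\frac9{4\kappa^2}\big(\gamma^{\pm1}h''(0)-\gamma^{\mp1}h''(L)\big)+O(\kappa^{-3}).
\end{equation}
It also gives $J_\pm(h)=O(\kappa^{-5})$ if $h''(0)=h''(L)=0$.

\textit{Proof of (i).} The bound follows from \eqref{A0}, \eqref{A2} and \eqref{A3}. Integrating $i\rho\theta+Pu=0$ gives $i\rho\int_0^L\theta=u''(0)-u''(L)$. Hence
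\begin{align*}
I_+\big(\tfrac u2+\theta\big)+I_-\big(\tfrac u2-\theta\big)&=c\,\big(u''(0)-u''(L)\big)+2id\int_0^L\theta+O(\kappa^{-4})\\
&=\frac4{3\kappa^2}\big(u''(0)-u''(L)\big)+O(\kappa^{-4}).
\end{align*}
For $\tilde v=v$, the last two terms of \eqref{A0} add up to $\frac9{4\kappa^2}(c_0u''(0)-c_Lu''(L))+O(\kappa^{-3})$. This proves \eqref{symb1}.

\textit{Proof of (ii).} By \eqref{zeta}, we now have $u''(0)=u''(L)=0$ and $\theta''(0)=\theta''(L)$. In particular $J_\pm(u)=O(\kappa^{-5})$. If $\rho=0$, then $d=0$, and \eqref{A2} gives the claim.

If $\rho\neq0$, integrate $i\rho\theta+Pu=0$ and $i\rho u+P\theta=0$ against $1$ and against $x-L/2$. Since $\int_0^L(x-\frac L2)Ph=\frac L2(h''(0)+h''(L))-\int_0^Lh$, we get
\[
\int_0^L\theta=\int_0^Lu=\int_0^L\big(x-\tfrac L2\big)\theta=0,\qquad\int_0^L\big(x-\tfrac L2\big)u=\frac{iL}\rho\,\theta''(0).
\]
Then \eqref{A2} yields, for both signs,
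\[
I_\pm\big(\tfrac u2\pm\theta\big)=iL\,\theta''(0)\Big(cd+\frac{d^2}{2\rho}\Big)+O(\kappa^{-5})=\Big(\frac29+\frac1{18}\Big)\frac{i\rho L\,\theta''(0)}{\kappa^4}+O(\kappa^{-5}),
\]
and \eqref{symb2} follows from \eqref{A0}. \qed

\end{document}
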